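# Second-Order Conditions for Nondominated Solutions in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Bao, Huerga, Jiménez and Novo proved a first-order multiplier rule for nondominated solutions under a variable domination structure. We strengthen it to second order. Under their hypotheses, each critical direction has a multiplier that is a limit of Fréchet normals satisfying a curvature inequality. If the image component of the direction is nonzero, a Fritz John form of this rule holds for closed-graph data in Asplund spaces without their interiority, separation and Lipschitz hypotheses. Its limit is nontrivial when the graph of the structure is sequentially normally compact. For twice differentiable costs and Lipschitz-like structures with closed convex cone values, we obtain an exact dual formula for the second-order growth of the distance from domination. This yields necessary and sufficient conditions without gap when the domain space is finite-dimensional and the reference cone is not a subspace. The domination sets need not share a nonzero element.

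**Keywords** Vector optimization · Domination structures · Nondominated solutions · Second-order conditions · Generalized differentiation

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 90C29 · 90C46

## 1 Introduction

We study vector optimization problems in which an outcome $y$ dominates the points of $y+\mathcal D(y)$, where the set $\mathcal D(y)$ changes with $y$. The corresponding notion of a nondominated solution goes back to Yu [1]; see [2] for the theory and its applications.

The multiplier rules closest to our subject are the following.

- Eichfelder and Ha [3] treated structures given by Bishop–Phelps cones.
- Bao and Mordukhovich [4] and Durea, Strugariu and Tammer [5] treated convex cones with a common nonzero element. Such an element is also used for approximate solutions in [6].
- Cuong, Kruger and Thao [7] obtained fuzzy rules for general preferences from the extremality of families of sets.
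- Bao, Huerga, Jiménez and Novo [8, Theorems 4.1 and 4.2] allowed domination sets that are neither convex nor conic. For a nondominated solution $\bar x$ of a Lipschitz function $f$, with $\bar y=f(\bar x)$, they found $y^*\ne0$ such that
$$0\in D_L^*f(\bar x)(y^*)+D_L^*f(\bar x)\circ D_L^*\mathcal D(\bar y,0)(y^*).\tag{1}$$
They assume that $\operatorname{gph}\mathcal D$ is locally closed and that $f^{-1}$ or $\mathcal D$ is Lipschitz-like. They also require an interiority condition (H1) on the common part of the domination sets, or a separation condition (H1′): the cone generated by the points $f(x)+d-\bar y$, $d\in\mathcal D(f(x))$, is not dense.

All these rules are of first order, and this is a real limitation. For a Lipschitz-like structure of closed convex cones, (1) coincides with the rule for the constant cone $\mathcal D(\bar y)$ (Proposition 3.2). It therefore carries no information on how the structure varies.

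We recover this information at second order. Theorem 4.1 contains both theorems of [8] and adds a curvature inequality for every critical direction. For directions with nonzero image component, it also gives a Fritz John form without (H1), (H1′) or any Lipschitz property. This form is nontrivial under sequential normal compactness. Theorem 4.2 makes the inequality point-based for twice differentiable costs and possibly nonconvex cones. For such costs and Lipschitz-like structures of closed convex cones, Theorem 4.3 gives an exact formula for the second-order growth rate.

Higher-order conditions of primal type for general preferences appear in [9]. We know of no earlier second-order multiplier rule for nondominated solutions that displays the variation of a general structure. The theory of set-constrained problems does not directly provide one. The no-gap conditions of [10] concern a fixed convex, second-order regular set. The necessary conditions of [11] allow nonconvex sets but require directional metric subregularity. For Lipschitz $f$, the system $(f(x),\bar y-f(x))\in\operatorname{gph}\mathcal D$ lacks this property at a nondominated solution along every critical direction with nonzero image component.

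We build on three earlier ideas. Deriving multipliers and second-order conditions from the failure of directional subregularity is due to Gfrerer [12]; see [13] for recent directional results in Asplund spaces. Approximate multipliers in higher-order conditions go back to Levitin, Milyutin and Osmolovskii [14]; see also Ioffe [15]. The scalarization by a separating solid cone is taken from [8].

Section 2 fixes the notation and tools. Section 3 proves a multiplier principle for sets and collects properties of cone-valued structures. Section 4 contains the optimality conditions and examples.

## 2 Preliminaries

All spaces are real Banach spaces, and $\mathbb B$ is the closed unit ball. The positive polar of a cone $K$ is $K^+$. The contingent cone $T(\bar p;\Omega)$ consists of the limits of $(p_n-\bar p)/t_n$ with $p_n\in\Omega$ and $t_n\downarrow0$. We put $\sup\emptyset=\max\emptyset=-\infty$.

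### 2.1 Optimality Concepts

A *domination structure* is a map $\mathcal D:Y\rightrightarrows Y$ with $0\in\mathcal D(y)$ for all $y$. Let $F:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{gph}F$. Constraints can be included by giving $F$ empty values at infeasible points.

**Definition 2.1 (local nondominated solutions).** The pair $(\bar x,\bar y)$ is a local nondominated solution if
$$\bar y\in z+\mathcal D(z)\ \Longrightarrow\ z=\bar y$$
for all $(x,z)\in\operatorname{gph}F$ near $(\bar x,\bar y)$. If $F=f$ is single-valued, we call $\bar x$ the solution.

Under the standing pointedness assumption of [8], this is the notion used there; see [8, Proposition 2.1]. We do not need pointedness.

**Definition 2.2 (critical directions).** A pair $(h,v)\in X\times Y$ is critical if
$$(h,v,v,-v)\in T\big((\bar x,\bar y,\bar y,0);\operatorname{gph}F\times\operatorname{gph}\mathcal D\big).$$

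The pair $(0,0)$ is always critical.

### 2.2 Generalized Differentiation and Scalarization

We follow [16]. The Fréchet normal cone and subdifferential are denoted by $\widehat N$ and $\widehat\partial$, and $\partial$ is the subdifferential of convex analysis. The limiting cone $N(\bar p;\Omega)$ consists of the weak\* limits of sequences $p_n^*\in\widehat N(p_n;\Omega)$ with $p_n\to\bar p$ in $\Omega$. The limiting coderivative is
$$D_L^*F(x,y)(y^*):=\{x^*:(x^*,-y^*)\in N((x,y);\operatorname{gph}F)\}.$$

A set $\Omega$ is *sequentially normally compact* (SNC) at $\bar p$ if every weak\* null sequence $p_n^*\in\widehat N(p_n;\Omega)$ with $p_n\to\bar p$ is norm null. This is automatic in finite dimensions. The map $F$ is *Lipschitz-like* at $(\bar x,\bar y)$ if there are $L>0$ and a neighborhood $V$ of $\bar y$ with $F(x)\cap V\subseteq F(x')+L\|x-x'\|\mathbb B$ for all $x,x'$ near $\bar x$.

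We use the following known facts.

*Ekeland's principle* [16, Theorem 2.26]. Let $\psi$ be lower semicontinuous and bounded below on a complete metric space. For each point $u_0$ and each $\eta>0$, some $u$ with $\psi(u)\le\psi(u_0)$ minimizes $\psi+\eta\operatorname{dist}(\cdot,u)$.

*The fuzzy sum rule* [16, Theorem 2.33]. In an Asplund space, let $\psi_1$ be Lipschitz and $\psi_2$ lower semicontinuous near $u$. For $\xi\in\widehat\partial(\psi_1+\psi_2)(u)$ and $\eta>0$, there are $u_i\in u+\eta\mathbb B$ and $\xi_i\in\widehat\partial\psi_i(u_i)$ with $\|\xi_1+\xi_2-\xi\|\le\eta$. We also recall that bounded sequences in the dual of an Asplund space have weak\* convergent subsequences.

*The Gerstewitz function* ([17], [8, Lemma 4.1]). Let $K\ne Y$ be a closed convex cone and $k\in\operatorname{int}K$. Then $\varphi_{k,K}(y):=\inf\{t:y\in tk-K\}$ is continuous and sublinear, and it is negative exactly on $-\operatorname{int}K$. Moreover,
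$$\partial\varphi_{k,K}(0)=\{y^*\in K^+:y^*(k)=1\}.$$

## 3 Multipliers Along Tangent Directions via Nonlinear Scalarization

**The standing assumptions for sets.** $W$ is an Asplund space, $A:W\to Z$ is bounded and linear, and $\Phi:Z\to\mathbb R$ is continuous and sublinear. The set $\Omega\subseteq W$ contains $0$. For some $\rho>0$, the set $\Omega_\rho:=\Omega\cap\rho\mathbb B$ is closed and $\Phi(Ap)\ge0$ on $\Omega_\rho$.

Normals to a convex set containing $0$ satisfy $\langle p^*,p\rangle\ge0$ at their base point $p$. The next result shows that, without convexity, approximate multipliers can be chosen to satisfy this inequality up to any prescribed order.

**Proposition 3.1 (multipliers with a curvature inequality).** *Let the standing assumptions for sets hold. Let $\pi\in T(0;\Omega)$ satisfy $A\pi=0$, and let $\gamma>1$.*

*(i) There are $t_n\downarrow0$, $p_n\in\Omega$, $p_n^*\in\widehat N(p_n;\Omega)$ and $q_n^*\in\partial\Phi(0)$ such that*
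$$\frac{p_n}{t_n}\to\pi,\qquad\|p_n^*+A^*q_n^*\|\to0,\qquad\liminf_{n\to\infty}\frac{\langle p_n^*,p_n\rangle}{t_n^\gamma}\ge0.$$

*(ii) Suppose also that $\Phi$ is the norm of $Z$ and $\pi\neq0$. If, for some $\delta>0$, we have $Ap\ne0$ whenever $p\in\Omega$, $0<t<\delta$ and $\|p/t-\pi\|<\delta$, then one can take $\|q_n^*\|=1$.*

*Proof* The origin minimizes $\Phi\circ A$ over $\Omega_\rho$. If $\pi=0$, it suffices to take $t_n=1/n$ and apply the fuzzy sum rule at the origin with accuracy $n^{-\gamma-1}$.

Let $\pi\ne0$, and choose $s\in W^*$ with $s(\pi)=1$. Fix $\varepsilon\in\,]0,1[$ with $(\|\pi\|+1)\varepsilon^{1/(\gamma-1)}<\rho$, and put
$$g(p):=\Phi(Ap)+\varepsilon\|p-s(p)\pi\|.$$
This function is continuous, sublinear and nonnegative on $\Omega_\rho$, and $g(\pi)=0$. Since $\pi$ is tangent to $\Omega$, some $p\in\Omega_\rho$ with $s(p)>0$ satisfies $g(p)+\varepsilon s(p)^\gamma<\varepsilon^2s(p)$. Hence, for a small $c>0$,
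$$\mu:=\inf\Big\{\frac{g(p)+\varepsilon s(p)^\gamma+c}{s(p)}:p\in\Omega_\rho,\ s(p)>0\Big\}\in\,]0,\varepsilon^2[.$$
The function
$$\theta(p):=g(p)+\varepsilon|s(p)|^\gamma+c-\mu s(p)$$
is convex and Lipschitz on bounded sets. It is nonnegative on $\Omega_\rho$, and its infimum there is $0$ because $s$ is bounded on $\Omega_\rho$.

Put $\eta:=\min\{\varepsilon,c/(2+2\rho)\}$. Ekeland's principle gives $\hat p\in\Omega_\rho$ with $\theta(\hat p)<\eta$ that minimizes $\theta+\eta\|\cdot-\hat p\|$ over $\Omega_\rho$. Let $t:=s(\hat p)$. From $\theta(\hat p)<c$ we get $0\le g(\hat p)+\varepsilon|t|^\gamma<\mu t$. Therefore
$$t>0,\qquad t^{\gamma-1}<\varepsilon,\qquad\|\hat p-t\pi\|<\varepsilon t.\tag{2}$$
In particular, $\|\hat p\|<\rho$.

For small $\eta'>0$, the fuzzy sum rule gives points $p\in\Omega_\rho$ and $p'$ within $\eta'$ of $\hat p$, together with $p^*\in\widehat N(p;\Omega)$ and $\xi\in\partial\theta(p')$, such that $\|p^*+\xi\|\le\eta+\eta'$. By convex calculus, there is $q^*\in\partial\Phi(Ap')\subseteq\partial\Phi(0)$ with $\|\xi-A^*q^*\|\le C\varepsilon$. Here $C$ depends only on $s$, $\pi$ and $\gamma$.

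Every subgradient of the sublinear function $g$ at $p'$ takes the value $g(p')$ at $p'$. Thus
$$\langle\xi,p'\rangle=\theta(p')-c+(\gamma-1)\varepsilon|s(p')|^\gamma,$$
and so
$$\langle p^*,p\rangle\ge c-\theta(p')-(\gamma-1)\varepsilon|s(p')|^\gamma-2\eta'\|\xi\|-(\eta+\eta')\rho.$$
As $\eta'\downarrow0$, the right-hand side tends to a number that is at least $c/2-(\gamma-1)\varepsilon t^\gamma$. For small $\eta'$ we therefore have
$$\|p-t\pi\|<\varepsilon t,\qquad\|p^*+A^*q^*\|\le(C+2)\varepsilon,\qquad\langle p^*,p\rangle\ge-(\gamma-1)\varepsilon t^\gamma.$$
Letting $\varepsilon\downarrow0$ proves (i).

In (ii), relation (2) gives $A\hat p\ne0$ for small $\varepsilon$. Then $Ap'\ne0$ for small $\eta'$, which forces $\|q^*\|=1$. □

Next, we record some elementary properties of cone-valued structures. The estimate for polar cones is a version of a result of Walkup and Wets [18].

**Proposition 3.2 (cone-valued structures).** *Let every $\mathcal D(y)$ be a cone.*

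*(i) If $(u^*,-y^*)\in\widehat N((y,d);\operatorname{gph}\mathcal D)$ and $t>0$, then $\langle y^*,d\rangle=0$ and $(u^*/t,-y^*)\in\widehat N((y,d/t);\operatorname{gph}\mathcal D)$.*

*(ii) If $\mathcal D$ is Lipschitz-like at $(\bar y,0)$, there is $\ell>0$ such that, for $y,y'$ near $\bar y$,*
$$\operatorname{dist}(d,\mathcal D(y'))\le\ell\|d\|\|y-y'\|\quad\text{for all }d\in\mathcal D(y),\tag{3}$$
$$|\operatorname{dist}(w,\mathcal D(y))-\operatorname{dist}(w,\mathcal D(y'))|\le2\ell\|w\|\|y-y'\|\quad\text{for all }w\in Y.\tag{4}$$
*For such $y$, the normals in (i) satisfy $\|u^*\|\le\ell\|d\|\|y^*\|$.*

*(iii) If, in addition, the cones are closed and convex, then*
$$\mathcal D(y)^+\cap\mathbb B\subseteq\mathcal D(y')^++\ell\|y-y'\|\mathbb B\tag{5}$$
*for $y,y'$ near $\bar y$. Moreover, $D_L^*\mathcal D(\bar y,0)(y^*)$ equals $\{0\}$ if $y^*\in\mathcal D(\bar y)^+$ and is empty otherwise.*

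*Proof* (i) The graph is invariant under the linear isomorphisms $(y,d)\mapsto(y,\lambda d)$, $\lambda>0$. This gives both assertions.

(ii) Scaling $d$ in the Lipschitz-like property gives (3). Only points with $\|d\|\le2\|w\|$ matter in computing the distance from $w$ to a cone, so (4) follows. For the last assertion, test the normal on pairs $(y',d')$, where $y'\to y$ and $d'\in\mathcal D(y')$ is an almost nearest point to $d$.

(iii) Let $y^*\in\mathcal D(y)^+\cap\mathbb B$. By (3),
$$\langle y^*,d'\rangle+\ell\|y-y'\|\|d'\|\ge0\quad\text{for all }d'\in\mathcal D(y').$$
The convex sum rule at $d'=0$ gives (5). With $y=\bar y$, the same inequality shows that $(0,-y^*)\in\widehat N((\bar y,0);\operatorname{gph}\mathcal D)$.

Conversely, consider bounded Fréchet normals $(u_n^*,-y_n^*)$ at points $(y_n,d_n)\to(\bar y,0)$. By (ii), $u_n^*\to0$. By convexity, $y_n^*\in\mathcal D(y_n)^+$, so (5) places every weak\* limit of $y_n^*$ in $\mathcal D(\bar y)^+$. □

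## 4 Second-Order Conditions for Nondominated Solutions

**The standing assumptions for maps.** $X$ and $Y$ are Asplund spaces, $\operatorname{gph}F$ is closed near $(\bar x,\bar y)\in\operatorname{gph}F$, and $\operatorname{gph}\mathcal D$ is closed near $(\bar y,0)$.

We shall refer to two further conditions.

(HK) There are a closed convex cone $K\ne Y$ and $k\in\operatorname{int}K$ such that $z+d-\bar y\notin-\operatorname{int}K$ for all $(x,z)\in\operatorname{gph}F$ near $(\bar x,\bar y)$ and all $d\in\mathcal D(z)$ near $0$.

(HL) Either $F^{-1}$ is Lipschitz-like at $(\bar y,\bar x)$ or $\mathcal D$ is Lipschitz-like at $(\bar y,0)$.

**Theorem 4.1 (necessary conditions along critical directions).** *Let the standing assumptions for maps hold, let $(h,v)$ be critical, and let $\gamma>1$. Assume one of the following.*

*Case 1: (HK) and (HL) hold.*

*Case 2: $(\bar x,\bar y)$ is a local nondominated solution and $v\ne0$.*

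*Then there are $t_n\downarrow0$ and normals*
$$(x_n^*,-w_n^*)\in\widehat N((x_n,z_n);\operatorname{gph}F),\qquad(u_n^*,-y_n^*)\in\widehat N((y_n,d_n);\operatorname{gph}\mathcal D)$$
*such that $(u_n^*,y_n^*)$ converges weak\* to some $(u^*,y^*)$ and*
$$t_n^{-1}(x_n-\bar x,\,z_n-\bar y,\,y_n-\bar y,\,d_n)\to(h,v,v,-v),\qquad\|x_n^*\|+\|w_n^*-y_n^*-u_n^*\|\to0,\tag{6}$$
$$\liminf_{n\to\infty}\frac{\langle x_n^*,x_n-\bar x\rangle-\langle w_n^*,z_n-\bar y\rangle+\langle u_n^*,y_n-\bar y\rangle-\langle y_n^*,d_n\rangle}{t_n^\gamma}\ge0.\tag{7}$$
*The limit satisfies*
$$u^*\in D_L^*\mathcal D(\bar y,0)(y^*),\qquad0\in D_L^*F(\bar x,\bar y)(y^*+u^*).\tag{8}$$

*In Case 1, $y^*\in K^+$ and $y^*(k)=1$. In Case 2, $\|u_n^*\|+\|y_n^*\|=1$, and $(u^*,y^*)\ne(0,0)$ if $\operatorname{gph}\mathcal D$ is SNC at $(\bar y,0)$. If $F=f$ is Lipschitz near $\bar x$, then (1) holds as well.*

*Proof* We apply Proposition 3.1 with
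$$\Omega:=(\operatorname{gph}F\times\operatorname{gph}\mathcal D)-(\bar x,\bar y,\bar y,0),\qquad A(x,z,y,d):=(z-y,\,z+d),\qquad\pi:=(h,v,v,-v).$$
Then $\pi\in T(0;\Omega)$ and $A\pi=0$. It remains to choose $\Phi$.

In Case 1, take $(x,z)\in\operatorname{gph}F$ near $(\bar x,\bar y)$ and $(y,d)\in\operatorname{gph}\mathcal D$ near $(\bar y,0)$. If $\mathcal D$ is Lipschitz-like, there is $d'\in\mathcal D(z)$ with $\|d'-d\|\le L\|z-y\|$, and (HK) gives $\varphi_{k,K}(z+d'-\bar y)\ge0$. If $F^{-1}$ is Lipschitz-like, then $y\in F(x')$ for some $x'$ near $\bar x$, and (HK) gives $\varphi_{k,K}(y+d-\bar y)\ge0$. Since $\varphi_{k,K}$ is Lipschitz, in either event there is a constant $\kappa$ such that
$$\kappa\|z-y\|+\varphi_{k,K}(z+d-\bar y)\ge0.$$
We take $\Phi(a,b):=\kappa\|a\|+\varphi_{k,K}(b)$.

In Case 2, we take $\Phi(a,b):=\|a\|+\|b\|$. Let $p=(x-\bar x,z-\bar y,y-\bar y,d)\in\Omega$, with $t$ small and $p/t$ close to $\pi$. Then $z\ne\bar y$, since $v\ne0$. The equality $Ap=0$ would give $y=z$ and $\bar y-z\in\mathcal D(z)$, contrary to nondominance. So Proposition 3.1(ii) applies.

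Write the resulting functionals as $p_n^*=(x_n^*,-w_n^*,u_n^*,-y_n^*)$ and $q_n^*=(a_n^*,b_n^*)$. The Fréchet normal cone to a product is the product of the normal cones, and
$$p_n^*+A^*q_n^*=(x_n^*,\ a_n^*+b_n^*-w_n^*,\ u_n^*-a_n^*,\ b_n^*-y_n^*)\to0.$$
This proves (6), while (7) is the last assertion of Proposition 3.1(i). All these functionals are bounded, so we may assume that they converge weak\*. Passing to the limit gives (8).

In Case 1, $b_n^*\in K^+$ and $b_n^*(k)=1$, and both properties pass to $y^*$. In Case 2, $\max\{\|a_n^*\|,\|b_n^*\|\}=1$. Rescaling by factors bounded away from $0$ and $\infty$ gives the stated normalization. The SNC property then excludes a zero limit.

Finally, let $F=f$ be Lipschitz. Then $(x^*,-w^*)\in\widehat N((x,f(x));\operatorname{gph}f)$ is equivalent to $x^*\in\widehat\partial\langle w^*,f\rangle(x)$. Apply the fuzzy sum rule to
$$\langle w_n^*,f\rangle=\langle y_n^*,f\rangle+\langle w_n^*-y_n^*,f\rangle.$$
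We obtain bounded Fréchet subgradients of the two summands, at points tending to $\bar x$, whose sums tend to $0$. Along a subsequence, their weak\* limits are some $\xi\in D_L^*f(\bar x)(y^*)$ and $-\xi\in D_L^*f(\bar x)(u^*)$. This is (1). □

**Remark 4.1 (comparisons with existing results).** (1) In the setting of [8], condition (H1) implies (HK) by [8, Proposition 4.1], and (H1′) implies (HK) by [8, Proposition 3.3]. Condition (HL) is their (H3). Hence Case 1 with $(h,v)=(0,0)$ gives [8, Theorems 4.1 and 4.2], with the same normalization of $y^*$. Under those hypotheses, we now obtain (7) for every critical direction.

(2) Case 2 uses none of (H1), (H1′), (HL) or the Lipschitz continuity of the cost. Example 4.1 shows that the requirement $v\ne0$ cannot be dropped.

(3) Inequality (7) also measures the curvature of non-conic domination sets. Let $\dim Y<\infty$ and $\mathcal D(y)=\{d:g(y,d)\ge0\}$, where $g$ is $C^2$, $g(\cdot,0)=0$ and $e^*:=\nabla_dg(\bar y,0)\ne0$. The normals to the graph are nonnegative multiples of $-\nabla g$ at points where $g=0$. For twice differentiable $f$, Taylor expansion in Case 2 with $\gamma=2$ gives
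$$f'(\bar x)^*e^*=0,\qquad\langle e^*,f''(\bar x)(h,h)\rangle\ge g''(\bar y,0)\big((v,-v),(v,-v)\big).$$

From now on, $F=f$ is twice Fréchet differentiable at $\bar x$. That is, $f'$ exists near $\bar x$ and is differentiable at $\bar x$. We write
$$J:=f'(\bar x),\qquad Q(h):=\tfrac12f''(\bar x)(h,h).$$
Every critical pair satisfies $v=Jh$. If $\mathcal D$ is Lipschitz-like at $(\bar y,0)$ and its values are closed cones, then (3) shows that $(h,Jh)$ is critical exactly when $-Jh\in\mathcal D(\bar y)$.

**Theorem 4.2 (point-based conditions for arbitrary cones).** *Let the standing assumptions for maps hold. Let $f$ be twice differentiable at $\bar x$, let $\mathcal D$ be cone-valued, and let $(h,v)$ be critical. Assume one of the following.*

*Case 1: (HK) holds and $\mathcal D$ is Lipschitz-like at $(\bar y,0)$.*

*Case 2: $\bar x$ is a local nondominated solution, $v\ne0$ and $\dim Y<\infty$.*

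*Then there is $(v^*,y^*)\ne(0,0)$ such that*
$$J^*y^*=0,\qquad v^*\in D_L^*\mathcal D(\bar y,-v)(y^*),\qquad\langle y^*,Q(h)\rangle+\langle v^*,v\rangle\ge0.\tag{9}$$
*In Case 1, $y^*\in K^+$ and $y^*(k)=1$. In Case 2, $y^*\ne0$ if $\mathcal D$ is Lipschitz-like at $(\bar y,0)$.*

*Proof* Take the sequences of Theorem 4.1 with $\gamma=2$. By differentiability, $x_n^*=f'(x_n)^*w_n^*$, so $\|J^*w_n^*\|\to0$. Also,
$$f'(x_n)(x_n-\bar x)-(f(x_n)-\bar y)=t_n^2Q(h)+o(t_n^2).$$
Put $v_n^*:=u_n^*/t_n$. By Proposition 3.2(i), $\langle y_n^*,d_n\rangle=0$, and $(v_n^*,-y_n^*)$ is a Fréchet normal to $\operatorname{gph}\mathcal D$ at $(y_n,d_n/t_n)$. These points tend to $(\bar y,-v)$, which lies in the graph by local closedness and scaling. Inequality (7) becomes
$$\liminf_{n\to\infty}\Big[\langle w_n^*,Q(h)\rangle+\Big\langle v_n^*,\frac{y_n-\bar y}{t_n}\Big\rangle\Big]\ge0.\tag{10}$$

Suppose that $(v_n^*)$ is bounded. By Proposition 3.2(ii), this is so when $\mathcal D$ is Lipschitz-like. Then $\|u_n^*\|\to0$, so $w_n^*\to y^*$ weak\*, and $y^*\ne0$ by the normalization in Theorem 4.1. Taking a weak\* convergent subsequence of $(v_n^*)$ in (10) gives (9).

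Otherwise we are in Case 2, and $\|v_n^*\|\to\infty$ along a subsequence. Dividing by $\|v_n^*\|$ and passing to the limit gives (9) with multipliers $(v^*,0)$, $\|v^*\|=1$. □

The variation of the structure thus enters through the coderivative at $(\bar y,-v)$, rather than at $(\bar y,0)$ as in (1).

For convex cones there is an exact condition. Define the *distance from domination* and its second-order growth rate by
$$m(x):=\operatorname{dist}\big(\bar y-f(x),\mathcal D(f(x))\big),\qquad m''(h):=\liminf_{t\downarrow0,\ h'\to h}\frac{m(\bar x+th')}{t^2}.$$
With $v=Jh$, put
$$\Lambda_M(t,h):=\{y^*\in\mathcal D(\bar y+tv)^+:\|y^*\|=1,\ \|J^*y^*\|\le Mt\},$$
$$\Theta(h):=\sup_{M>0}\ \liminf_{t\downarrow0}\ \sup_{y^*\in\Lambda_M(t,h)}\Big\langle y^*,\frac vt+Q(h)\Big\rangle.$$

**Theorem 4.3 (conditions without gap for convex cones).** *Let $X$ and $Y$ be arbitrary Banach spaces, and let $f$ be twice differentiable at $\bar x$. Suppose that $\mathcal D$ is Lipschitz-like at $(\bar y,0)$ and that its values are closed convex cones. Put $\mathcal C:=\{h:-Jh\in\mathcal D(\bar y)\}$.*

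*(i) If $\bar x$ is a local nondominated solution, then $\Theta(h)\ge0$ for all $h\in\mathcal C$ with $Jh\ne0$. If, in addition, $\mathcal D(\bar y)$ is not a linear subspace, this holds for all $h\in\mathcal C$.*

*(ii) For all $h\in\mathcal C$, we have $m''(h)=\max\{\Theta(h),0\}$.*

*(iii) Let $\dim X<\infty$. Then $\Theta(h)>0$ for all $h\in\mathcal C\setminus\{0\}$ if and only if there is $c>0$ with $m(x)\ge c\|x-\bar x\|^2$ for all $x$ near $\bar x$. In that case $\bar x$ is a local nondominated solution.*

*Proof* We may assume that $\bar x=0$ and $\bar y=0$. Fix $h\in\mathcal C$ and put $v=Jh$.

*Step 1: $m''(h)\ge\Theta(h)$.* Let $\beta<\Theta(h)$. For some $M$ and all small $t$, there is $y_t^*\in\Lambda_M(t,h)$ with $\langle y_t^*,v/t+Q(h)\rangle>\beta$. As $t\downarrow0$ and $h'\to h$,
$$y:=f(th')=tv+tJ(h'-h)+t^2Q(h)+o(t^2).$$
Since $\|J^*y_t^*\|\le Mt$, this gives $\langle y_t^*,y\rangle\ge\beta t^2+o(t^2)$.

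In computing $m(th')$, only $d\in\mathcal D(y)$ with $\|d\|\le2\|y\|=O(t)$ matter. For these, (3) yields
$$\langle y_t^*,d\rangle\ge-\ell\|d\|\|y-tv\|=o(t^2).$$
Hence $\|y+d\|\ge\beta t^2+o(t^2)$ uniformly in such $d$, and $m''(h)\ge\beta$.

*Step 2: reduction of (i) and (ii).* We shall prove that $\Theta(h)\ge\beta$ in each of the following situations.

(A) $\beta\ge0$, and for some $\delta\in\,]0,1]$ we have $m(th')>\beta t^2$ whenever $0<t<\delta$ and $\|h'-h\|\le\delta$.

(B) $\beta=0$, $v=0$, the point $\bar x$ is a local nondominated solution, and $\mathcal D(0)$ is not a subspace.

Situation (A) occurs whenever $0<\beta<m''(h)$. Together with Step 1 and $m\ge0$, this gives (ii). It also occurs with $\beta=0$ when $\bar x$ is nondominated and $v\ne0$, because then $f(th')\ne0$. Together with (B), this gives (i).

In (B), put $\delta=1$ and choose a unit vector $k_0\in\mathcal D(0)$ with $-k_0\notin\mathcal D(0)$. By separation, some $e^*\in\mathcal D(0)^+$ of norm one satisfies $\alpha:=\langle e^*,k_0\rangle>0$.

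For small $t>0$, define convex functions on $Y$ by
$$R_y(w):=\begin{cases}\operatorname{dist}(-w,\mathcal D(y))&\text{in (A)},\\[2pt]\max\{\operatorname{dist}(-w,\mathcal D(y)),\ t^2+\langle e^*,w\rangle\}&\text{in (B)}.\end{cases}$$
On the ball $h+\delta\mathbb B$, put $r(h'):=R_{f(th')}(f(th')/t)$. This function is continuous by (4), and $r>\beta t$. Indeed, in (A) we have $r(h')=m(th')/t$. In (B), if the first entry of the maximum vanishes, nondominance gives $f(th')=0$, and the second entry equals $t^2$.

We have $-v\in\mathcal D(0)$ and $\|f'(x)-J\|=O(\|x\|)$. By (3), (4) and the mean value inequality, there is a constant $C$, independent of $t$, such that
$$r(h)\le Ct,\qquad r(h')\le R_{f(th'')}\Big(\frac{f(th'')}t+J(h'-h'')\Big)+Ct\|h'-h''\|\tag{11}$$
for all $h',h''$ in the ball.

*Step 3: an approximate multiplier.* Fix $M>\max\{C+1,C/\delta\}$. Below, $C'$ denotes constants independent of $t$ and $M$, and $t$ is small depending on $M$.

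Apply Ekeland's principle to $r+Mt\|\cdot-h\|$ on the ball, starting at $h$. We get a minimizer $h_t$ of $r+Mt\|\cdot-h\|+t\|\cdot-h_t\|$ such that
$$r(h_t)+Mt\|h_t-h\|\le Ct.$$
Thus $\|h_t-h\|\le C/M<\delta$. Put $y_t:=f(th_t)$ and $w_t:=y_t/t$. By (11), $h_t$ is a local minimizer of the continuous convex function
$$h'\mapsto R_{y_t}(w_t+J(h'-h_t))+Mt\|h'-h\|+(C+1)t\|h'-h_t\|.$$
So there are $y^*\in\partial R_{y_t}(w_t)$ and $a^*\in\partial\|\cdot\|(h_t-h)$ with $\|J^*y^*+Mta^*\|\le(C+1)t$. It follows that
$$\|J^*y^*\|\le2Mt,\qquad\langle J^*y^*,h_t-h\rangle\le(C+1-M)t\|h_t-h\|\le0.\tag{12}$$

Since $R_{y_t}(w_t)>0$, we can write
$$y^*=\lambda y_1^*+(1-\lambda)e^*,\qquad\lambda\in[0,1],\quad y_1^*\in\mathcal D(y_t)^+\cap\mathbb B,$$
where $\|y_1^*\|=1$ if $\lambda>0$. In (A), $\lambda=1$ and the term with $e^*$ is absent. In both situations,
$$\langle y^*,w_t\rangle=R_{y_t}(w_t)-(1-\lambda)t^2\ge\beta t-t^2.$$
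Substitute $w_t=v+J(h_t-h)+tQ(h_t)+o(t)$. Using (12) and $\|Q(h_t)-Q(h)\|\le C'/M$, we obtain
$$\Big\langle y^*,\frac vt+Q(h)\Big\rangle\ge\beta-\frac{C'}M+o(1).\tag{13}$$

*Step 4: passage to $\mathcal D(tv)^+$.* We have $\|y_t-tv\|\le C't/M$. By (5), we can replace $y_1^*$ by an element of $\mathcal D(tv)^+$ at distance at most $C't/M$. This turns $y^*$ into some $\hat y^*\in\mathcal D(tv)^+$; in (B), recall that $tv=0$ and $e^*\in\mathcal D(0)^+$. The functional $\hat y^*$ satisfies (13) with a larger $C'$, and $\|J^*\hat y^*\|\le(2M+C')t$.

In (A), $\|\hat y^*\|\to1$. In (B), we have both
$$\|\hat y^*\|\ge\langle\hat y^*,k_0\rangle\ge(1-\lambda)\alpha\qquad\text{and}\qquad\|\hat y^*\|\ge2\lambda-1+o(1),$$
so $\|\hat y^*\|\ge\alpha/4$ for small $t$. In either situation, $\hat y^*/\|\hat y^*\|\in\Lambda_{M'}(t,h)$ for some $M'$ independent of $t$. Since $\beta=0$ in (B), we conclude that $\Theta(h)\ge\beta-C'/M$. Letting $M\to\infty$ completes the proof of (i) and (ii).

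*Step 5: proof of (iii).* If $h\notin\mathcal C$, then (4) gives
$$m(th')/t\to\operatorname{dist}(-Jh,\mathcal D(0))>0,$$
so $m''(h)=+\infty$. By compactness of the unit sphere, quadratic growth of $m$ is equivalent to $m''(h)>0$ for all $h\ne0$. The equivalence now follows from (ii). Finally, quadratic growth gives $\bar y\notin f(x)+\mathcal D(f(x))$ for all $x\ne\bar x$ near $\bar x$. □

Theorem 4.3 requires no solidness, polyhedrality or differentiability of the structure. For smoothly parametrized cones, $\Theta$ has a point-based form.

**Corollary 4.1** *Let $Y$ and $Z$ be finite-dimensional, and let $\mathcal D(y)=\{d:G(y)d\in P\}$. Here $P\subseteq Z$ is a closed convex cone, and $G(y):Y\to Z$ is linear and depends on $y$ in a $C^1$ way. Assume that $P^+\cap\ker G(\bar y)^*=\{0\}$ and that $f$ is twice differentiable at $\bar x$. Then Theorem 4.3 applies and, for $h\in\mathcal C$ and $v=Jh$,*
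$$\Theta(h)=\max\big\{\langle z^*,G(\bar y)Q(h)+(G'(\bar y)v)v\rangle:z^*\in P^+,\ \|G(\bar y)^*z^*\|=1,\ J^*G(\bar y)^*z^*=0\big\}.$$

*Proof* By compactness, $\|z^*\|\le c\|G(y)^*z^*\|$ for some $c$, all $z^*\in P^+$ and all $y$ near $\bar y$. Hence $\mathcal D(y)^+=G(y)^*P^+$. The formula
$$\operatorname{dist}(d,\mathcal D(y'))=\max\{-\langle y^*,d\rangle:y^*\in\mathcal D(y')^+\cap\mathbb B\}$$
then gives (3), so $\mathcal D$ is Lipschitz-like.

For $y_t^*=G(\bar y+tv)^*z_t^*\in\Lambda_M(t,h)$ with $z_t^*\in P^+$,
$$\Big\langle y_t^*,\frac vt+Q(h)\Big\rangle=\frac{\langle z_t^*,G(\bar y)v\rangle}t+\langle z_t^*,G(\bar y)Q(h)+(G'(\bar y)v)v\rangle+o(1).$$
The first term on the right is nonpositive, and every cluster point of $z_t^*$ is admissible in the maximum. This proves "$\le$".

For an admissible $z^*$, take $z_t^*=z^*/\|G(\bar y+tv)^*z^*\|$. Then $y_t^*\in\Lambda_M(t,h)$ for large $M$, and the first term vanishes. This proves "$\ge$". □

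The corollary covers the Bishop–Phelps cones $\{d:\|d\|\le\langle l(y),d\rangle\}$ when $l$ is $C^1$ and $\|l(\bar y)\|>1$. One takes $G(y)d=(d,\langle l(y),d\rangle)$ and $P=\{(d,\tau):\|d\|\le\tau\}$.

We end with two examples.

**Example 4.1** Let $X=\mathbb R$, $Y=\mathbb R^2$ and $\bar x=0$. Let $\mathcal D$ be constant, equal to the union $P$ of the rays through $(1,0)$, $(1,1)$ and $(1,-1)$.

For $f(x)=(-x,x^2)$, the origin is a local nondominated solution. Every vector is tangent to the set of points $f(x)+d$ with $x$ and $d\in P$ small. So (HK) fails, and the theorems of [8] do not apply. The pair $(1,(-1,0))$ is critical, and Case 2 of Theorem 4.2 yields $y^*=(0,1)$ up to a positive factor.

For $f(x)=(2x,x)$, the origin is again nondominated, but only $(0,0)$ is critical. The cone $N(0;P)$ is the union of $-P^+$ and the three lines orthogonal to the rays. It contains no nonzero multiple of $(1,-2)$. Hence (1) and (8) have no nontrivial solution.

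**Example 4.2** Let $a\in\mathbb R$, and let $\sigma:\mathbb R\to\mathbb R$ be Lipschitz with $\sigma(0)=0$. Put $\bar x=0\in\mathbb R^2$ and
$$f(x)=(-x_1,\ ax_1^2,\ x_2),\qquad\mathcal D(y)=\{d\in\mathbb R^3:d_1\ge0,\ d_2\ge\sigma(y_1)d_1,\ d_3=y_3(d_1+d_2)\}.$$
The structure is Lipschitz-like at $(0,0)$, and its cones have intersection $\{0\}$ over every neighborhood of $0$. Rule (1) holds with $y^*=(0,1,0)$ for all $a$ and $\sigma$, so it excludes nothing.

Here $\mathcal C$ is the ray through $h=(1,0)$, and $v=(-1,0,0)$. Elements of $\Lambda_M(t,h)$ satisfy $y_1^*\ge-\sigma(-t)y_2^*$ and $y_2^*=1+o(1)$. For large $M$, equality can be attained in the first relation. Consequently,
$$\Theta(h)=a-b,\qquad b:=\limsup_{s\uparrow0}\frac{\sigma(s)}s.$$
By Theorem 4.3, the origin is a local nondominated solution if $a>b$ and is not one if $a<b$. With the constant cone $\mathcal D(0)$, the threshold would be $0$ instead.

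For $\sigma(s)=bs$, condition (9) also gives $a\ge b$. For $\sigma(s)=s\sin(\ln|s|)$, it gives only $a\ge-\sqrt2$, whereas Theorem 4.3 finds the true threshold $b=1$.

## 5 Conclusions

The multiplier rule of [8] extends, under its own hypotheses, to a rule with a curvature inequality along every critical direction. For directions with nonzero image component, a Fritz John form holds for closed-graph data and is nontrivial under sequential normal compactness. For twice differentiable costs and Lipschitz-like structures of closed convex cones, the second-order growth rate is given exactly by a dual formula.

Our sufficient condition requires convex cones and a finite-dimensional domain space. For nonconvex or non-conic domination sets, we have proved necessary conditions only.
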